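\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\Lang}[1]{\mathcal{L}(#1)}
\newcommand{\reach}[2]{\mathcal{V}^{#1}_{#2}}
\newcommand{\est}[1]{\mathcal{W}^{#1}}
\newcommand{\sde}[1]{\mathrm{SDE}(#1)}
\newcommand{\Vg}{V_{\mathrm{goal}}}
\newcommand{\Vt}{V_{\mathrm{term}}}
\newcommand{\hW}{h\langle W\rangle}
\newcommand{\seekp}{\textup{\textsc{Seek}}$_{x}$}
\newcommand{\seekpl}{\textup{\textsc{Seek}}$_{x,\lambda}$}

\title{Folding plans along their longest executions:\\
short proofs for planning under information stipulations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhang, Shell and O'Kane study robots that must reach a goal in a
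state-determined world while an observer's estimate of the state obeys a given
formula. Their planners rest on two theorems. When the observer's prior
knowledge is fixed, bounded congruent plans suffice. When a finest observer
knows the plan itself, the robot need only remember the world state and the
estimate. We prove both with one short construction: at each state, do what the
given plan does after a longest execution arriving there. In the first theorem
the observer's size is counted after state-determined expansion, as in the
original proof. In the second, `finest' has its original definition, and is not
identified with the image of the world graph. Examples show that the printed
statements fail without these two corrections.
\end{abstract}

\section{Introduction}

A robot on a hospital ward can betray a diagnosis without transmitting any
record, since its route from pharmacy to bedside may say enough. The staff,
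meanwhile, must be able to tell that the medicine arrived. Zhang, Shell and
O'Kane~\cite{ZSO} express both kinds of demand as \emph{stipulations} on the set
of world states that an observer considers possible, and they seek plans that
meet them.

A stipulation can force a detour, so it is not obvious that the search can be
confined to finitely many plans. The natural argument takes a solution and cuts
out its loops. This becomes delicate when the observer knows the plan, because
one branch of the plan may be the cover story for another. Shortening the first
branch can then expose the second.

We avoid cutting loops one at a time. Label the executions of a solution by the
state that the new plan should remember, and let each state copy the moves made
after a \emph{longest} execution with that label. Every copied move leads to a
state whose longest execution is longer still, so the new plan terminates. To
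keep cover stories intact, it is enough to copy together all the executions that
look alike to the observer.

\subsection{Contributions and outline}

We prove the two theorems of~\cite{ZSO}, under the same numbers and the same
standing assumption that the world $W$ is state-determined. Both follow from one
construction (Lemma~\ref{lem:fold}), the first in a few lines. The construction
needs no unfolding of the plan into a tree, no removal of loops, no auxiliary
game and no fixed-point iteration. We assume no result from the literature.

Each printed statement needs a correction.
\begin{enumerate}
\item Theorem~1 of~\cite{ZSO} states the length bound
$|V(W)|\,|V(D)|\,|V(I)|$, for a divulged plan $D$ and an observer $I$. Its
proof, and the algorithm after it, have the state-determined expansion $\sde I$
in place of $I$. The expansion is necessary (Example~\ref{ex:I}). We obtain the
bound $|V(W)|\,|V(\sde I)|$, without the factor for $D$, and it limits the
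number of vertices as well as the length. This gives the printed bound whenever
$I$ is state-determined. If plans must also stay within $D$, we add a factor
$|V(\sde D)|$, and that expansion is necessary too (Example~\ref{ex:D}).
\item Theorem~2 of~\cite{ZSO} concerns a finest observer, which is written there
as the image $\hW$ of the world under the disclosure policy $h$. We prove it for
finest observers. The graph $\hW$ need not be one, and for its estimates the
statement is false (Example~\ref{ex:hW}).
\end{enumerate}

Section~\ref{sec:related} discusses earlier work. Sections~\ref{sec:model}
and~\ref{sec:finest} set out the model, Section~\ref{sec:seek} proves the
theorems, and Section~\ref{sec:examples} gives the examples.

\section{Related work}\label{sec:related}

The problems and theorems come from~\cite{ZSO}, which builds on the p-graphs of
Saberifar et al.~\cite{SGSO}. There the first theorem is proved by unfolding the
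plan, tracing it on a product of three graphs, and bypassing repeated vertices
with the action taken on the last visit. The second has a separate shortcut
argument. Our construction is a global form of that last-visit idea. Keeping an
extremal occurrence of each state is also an old device in logic. Emerson and
Halpern~\cite{EH} let deeper nodes replace shallower duplicates when building
small models, and Emerson and Jutla~\cite{EJ} obtain memoryless strategies by
minimizing a rank. What we add is a one-step version that handles both theorems,
with a choice of representatives that reproduces the observer's estimates
exactly.

The other standard route to the first theorem is backward induction on a product
graph, as in strong planning~\cite{CPRT} and in the plan closure
of~\cite{ZSO2}. One builds an increasing sequence of winning sets, shows that it
captures every solution, and extracts a plan from the ranks. For the second
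theorem this route also needs a game on estimates, with translations between its
strategies and plans. It has the merit of supplying an algorithm, but the two
theorems do not require one.

Knowledge that depends on the strategy being synthesized appears in the work of
van der Meyden and Vardi~\cite{MV}, who apply automata to trees labelled with
knowledge sets, and in the strictly-uniform strategies of Maubert and
Pinchinat~\cite{MP}. Close to the second theorem, Xie, Yin and Li~\cite{XYL}
show that a publicly known nondeterministic supervisor enforcing opacity need
only track its own estimate and the intruder's knowledge of that estimate. Their
problem does not require reaching a goal.

\section{The model: worlds, plans and estimates}\label{sec:model}

We recall what is needed from~\cite{SGSO,ZSO}.

\subsection{P-graphs and their languages}

\begin{definition}[p-graph]
A \emph{p-graph} $G$ is a finite directed bipartite graph on \emph{action
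vertices} and \emph{observation vertices}. An edge bears a set of actions or a
set of observations, according to the kind of vertex it leaves. There is a
non-empty set of initial vertices, all of one kind.
\end{definition}

Actions and observations are \emph{events}. For a string $s$ of events,
$\reach Gs$ is the set of ends of paths that spell $s$ from an initial vertex.
Note that for an event $e$, the set $\reach G{se}$ depends only on $\reach Gs$
and $e$. The strings with $\reach Gs\ne\varnothing$ are the \emph{executions} of
$G$, and they form the language $\Lang G$. The empty string is $\varepsilon$. As
in~\cite{SGSO}, graphs that are run together begin with the same kind of vertex.

The graph $G$ is \emph{state-determined} if each execution reaches just one
vertex. Its \emph{state-determined expansion} $\sde G$ is the subset
construction, whose vertices are the non-empty sets $\reach Gs$. Thus
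$|V(\sde G)|\le|V(G)|$ if $G$ is already state-determined.

\subsection{Problems and their solutions}

A \emph{planning problem} is a p-graph $W$, the world, with a set
$\Vg\subseteq V(W)$. Throughout, $W$ is state-determined, and $w(s)$ denotes the
vertex reached by $s\in\Lang W$. A \emph{plan} is a p-graph $P$ with a set
$\Vt\subseteq V(P)$. Its \emph{joint executions} are the members of
$\Lang P\cap\Lang W$.

\begin{definition}[solves]\label{def:solves}
The plan $P$ \emph{solves} $(W,\Vg)$ if its joint executions have bounded length
and, for every joint execution $s$ and every $v\in\reach Ps$:
\begin{enumerate}
\item[(S1)] each action on an edge leaving $v$ is also on an edge leaving $w(s)$;
\item[(S2)] each observation on an edge leaving $w(s)$ is also on an edge leaving $v$;
\item[(S3)] if $v\in\Vt$, then $w(s)\in\Vg$;
\item[(S4)] if $v\notin\Vt$, then some joint continuation from $v$ and $w(s)$
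reaches $\Vt$.
\end{enumerate}
\end{definition}

A plan is \emph{$c$-bounded} if none of its executions is longer than $c$. It is
\emph{congruent} on $W$ if $\reach Ps=\reach Pt$ implies $\reach Ws=\reach Wt$
for all $s,t\in\Lang P$.

\subsection{Disclosure policies, observers and stipulations}

A \emph{disclosure policy} $h$ maps events to the symbols that the observer
sees. It acts on strings letter by letter, and $h\langle G\rangle$ is $G$ with
$h$ applied to its labels. The observer has an \emph{I-state graph}, a p-graph
$I$ with $\Lang I\supseteq h[\Lang W]$. It also has a \emph{divulged plan}, a
p-graph $D$ describing the behavior it expects of the robot.

\begin{definition}[estimate]\label{def:est}
After seeing $x\in h[\Lang W]$, the observer has the \emph{estimate}
\[
\est{I,D}(x)=\{\,w(s) : s\in\Lang D\cap\Lang W,\ \reach I{h(s)}=\reach Ix\,\}.
\]
\end{definition}

This is the set written $\est{I,D}_B$ in~\cite{ZSO}, where $B=\reach Ix$. A
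\emph{stipulation} $\Phi$ is a propositional formula with one variable for each
world state. A set of states \emph{satisfies} $\Phi$ if the formula holds when
exactly the variables of that set are true.

\section{What a finest observer knows}\label{sec:finest}

Given $W$, $h$ and $D$, an I-state graph $I$ is a \emph{finest observer} if
$\est{I,D}(x)\subseteq\est{J,D}(x)$ for every I-state graph $J$ and every
$x\in h[\Lang W]$. This amounts to forgetting nothing of use. Put
\[
K_D(x)=\{\,w(s) : s\in\Lang D\cap\Lang W,\ h(s)=x\,\}.
\]

\begin{lemma}\label{lem:finest}
Finest observers exist, and they are the I-state graphs whose estimate after
each $x\in h[\Lang W]$ is $K_D(x)$.
\end{lemma}

\begin{proof}
The estimate $\est{I,D}(x)$ is the union of the sets $K_D(x')$ with
$\reach I{x'}=\reach Ix$. So it contains $K_D(x)$, and equals it if $\reach Ix$
determines $K_D(x)$. One I-state graph with that property is the disjoint union
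of $\hW$ and $h\langle W\otimes D\rangle$, where $\otimes$ is the synchronous
product: $K_D(x)$ consists of the first coordinates of the product vertices
reached by $x$.
\end{proof}

The sets $K_D(x)$ are also what the update equations
of~\cite[Section~5.2]{ZSO} compute. The lemma is needed only for
Theorem~\ref{thm:two}.

\section{Small solutions of the \textsc{Seek} problems}\label{sec:seek}

Both problems take a planning problem $(W,\Vg)$ and a stipulation $\Phi$, and
ask for a plan $P$ that solves $(W,\Vg)$.

\medskip
\noindent\fbox{\begin{minipage}{0.97\textwidth}
\seekp: The observer $(I,D)$ and the policy $h$ are given. The estimate
$\est{I,D}(h(s))$ must satisfy $\Phi$ for every joint execution $s$ of $P$.

\smallskip
\seekpl: The policy $h$ is sought as well, the divulged plan is $P$ itself, and
the observer is finest. By Lemma~\ref{lem:finest}, this means that $K_P(h(s))$
must satisfy $\Phi$ for every joint execution $s$ of $P$.
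\end{minipage}}
\medskip

One construction serves for both. Let $P$ solve $(W,\Vg)$ and let $L$ be its set
of joint executions. Let $m$ be any function on $L$ with finitely many values,
thought of as what the robot is to remember, and put
\[
\sigma(s)=(w(s),m(s)).
\]

\begin{definition}[fold]
For each value $q$ of $\sigma$, choose as \emph{representatives} of $q$ one or
more of the longest $s\in L$ with $\sigma(s)=q$. Draw an edge
\[
\sigma(s)\xrightarrow{\ e\ }\sigma(se)
\qquad\text{whenever $s$ is a representative and $se\in L$.}
\]
The \emph{fold} $Q$ is the part of this graph reachable from the initial vertex
$\sigma(\varepsilon)$. Each vertex has the same kind as its first coordinate,
and $Q$ terminates at the vertices with no outgoing edge.
\end{definition}

\begin{lemma}\label{lem:fold}
The fold is acyclic, is congruent on $W$, and solves $(W,\Vg)$. Each
$t\in\Lang Q$ lies in $\Lang W$ and reaches only vertices with first coordinate
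$w(t)$.
\end{lemma}

\begin{proof}
The representatives of $\sigma(se)$ are at least as long as $se$. So the length
of the representatives increases along every edge, and $Q$ is acyclic. Taking
first coordinates sends edges of $Q$ to edges of $W$. This gives the last
assertion, and with it congruence and (S1). Since $Q$ is finite and acyclic, its
paths have bounded length and each extends to a terminal vertex, which gives
(S4).

Now let $q$ be a vertex and $s$ a representative of it. If the observation $y$
is available at $w(s)$, then $sy\in L$ by (S2) for $P$, so an edge leaving $q$
bears $y$. This is (S2). If $q$ is terminal, then $s$ has no proper extension in
$L$, so $w(s)\in\Vg$ by (S4) and (S3) for $P$. This is (S3).
\end{proof}

\subsection{When the divulged plan is fixed}

\begin{theorem}\label{thm:one}
Let $W$ be state-determined, and let $I$, $D$, $h$ and $\Phi$ be arbitrary. If
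\seekp{} has a solution $P$, then it has a state-determined solution $Q$ that is
congruent on $W$ and acyclic, with at most
\[
c=|V(W)|\cdot|V(\sde I)|
\]
vertices. In particular, $Q$ is $c$-bounded. If the joint executions of $P$ lie
in $\Lang D$, then one can also have $\Lang Q\subseteq\Lang D$, with
$c=|V(W)|\cdot|V(\sde D)|\cdot|V(\sde I)|$.
\end{theorem}

\begin{proof}
Fold $P$ with $m(s)=\reach I{h(s)}$ and any representatives. There are at most
$c$ vertices, and Lemma~\ref{lem:fold} applies. Here $\sigma$ is defined on all
of $\Lang W$, and $\sigma(se)$ depends only on $\sigma(s)$ and $e$. Hence each
$t\in\Lang Q$ reaches just the vertex $\sigma(t)$. Like every vertex, this
equals $\sigma(s)$ for some $s\in L$. So $t$ gives the same estimate as $s$, and
that estimate satisfies $\Phi$.

For the last assertion use $m(s)=(\reach I{h(s)},\reach Ds)$. The same argument
then also gives $\reach Dt=\reach Ds\ne\varnothing$.
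\end{proof}

\subsection{When the plan itself is divulged to a finest observer}

Now the estimates change with the plan. A stipulation can be broken by shrinking
an estimate as well as by enlarging one, so we choose representatives that
reproduce estimates of $P$ exactly.

\begin{theorem}\label{thm:two}
Let $W$ be state-determined. If \seekpl{} has a solution $(P,h)$, then it has a
solution $(Q,h)$ in which each execution $t$ of $Q$ reaches just the vertex
\[
\bigl(w(t),\,K_Q(h(t))\bigr),
\]
made of the world state and the estimate of a finest observer who knows $Q$.
If $(w,K)\in V(Q)$, then $(w',K)\in V(Q)$ for every $w'\in K$. Moreover, $Q$ is
acyclic and congruent on $W$.
\end{theorem}

\begin{proof}
Take $m(s)=K_P(h(s))$, and write $[K]=\{(w,K):w\in K\}$. By the definition of
$K_P$, every string $x$ has
\begin{equation}\label{eq:block}
\{\,\sigma(s): s\in L,\ h(s)=x\,\}=[K_P(x)].
\end{equation}
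For each value $K$ of $m$, fix one longest string $x_K$ with $K_P(x_K)=K$. Let
the representatives be all $s\in L$ whose image is one of the $x_K$. This choice
is allowed: by~\eqref{eq:block} each value $(w,K)$ of $\sigma$ gets a
representative, and no $s$ with $m(s)=K$ is longer than $x_K$.
Lemma~\ref{lem:fold} applies to the resulting fold $Q$.

For $x\in h[\Lang Q]$, let $R(x)$ be the set of vertices of $Q$ reached by
executions with image $x$. We claim that $R(x)=[K]$ for some value $K$ of $m$.
For $x=\varepsilon$ this is~\eqref{eq:block}. Suppose $R(x)=[K]$, and let $\xi$
be a symbol with $x\xi\in h[\Lang Q]$. The representatives of the vertices in
$[K]$ are exactly the $s\in L$ with image $x_K$, so
\[
R(x\xi)=\{\,\sigma(se): se\in L,\ h(se)=x_K\xi\,\}=[K_P(x_K\xi)]
\]
by~\eqref{eq:block} again. The claim follows by induction.

Taking first coordinates in $R(x)=[K]$ gives $K_Q(x)=K$. Thus each estimate
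under $Q$ is an estimate under $P$, and satisfies $\Phi$. The identity
$R(x)=[K_Q(x)]$ also gives both assertions about the vertices, since every
vertex of $Q$ lies in some $R(x)$.
\end{proof}

\section{Examples: why the corrections are needed}\label{sec:examples}

The proofs are complete. This section shows that the literal forms of the
statements in~\cite{ZSO} cannot be proved.

\begin{example}[the observer must be expanded]\label{ex:I}
Let $p$ range over the eight primes up to $19$. Their sum is $77$ and their
product is $N=9\,699\,690$. Let $C_p$ be a cycle with one exit:
\[
u_{p,j}\xrightarrow{a}v_{p,j}\xrightarrow{y}u_{p,j+1}\quad(j\in\mathbb Z/p),
\qquad u_{p,p-1}\xrightarrow{b}g_p .
\]
The world consists of these graphs and an initial vertex from which the
observation $y_p$ leads to $u_{p,0}$. It has $163$ vertices, and its goals are
the $g_p$. Let $h$ merge all observations and keep the actions $a$ and $b$
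apart. Take $D=W$ and $I=\hW$. This observer is finest, because
$\reach Ix=K_W(x)$. Stipulate that an estimate containing one goal contains them
all.

An execution that reaches a goal has the form $y_p(ay)^kb$, and its estimate
consists of the goals whose primes divide $k+1$. So taking $k=N-1$ on every
branch is a solution, and every solution has an execution of length at least
$2N$. This exceeds $|V(W)|\,|V(D)|\,|V(I)|=163^3=4\,330\,747$.
\end{example}

\begin{example}[so must $D$, if plans are confined to it]\label{ex:D}
Let $p$ range over the same primes and the number $1$. The world has initial
vertex $u$, goal $g$, and edges
\[
u\xrightarrow{a}v\xrightarrow{y}u,\qquad
u\xrightarrow{b}r\xrightarrow{y_p}g\quad\text{for each }p.
\]
Let $D$ be the union of the $C_p$, with every $u_{p,0}$ initial, and with an
edge bearing $y_p$ from $g_p$ to one further vertex. Let $h$ be as before, let
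$\Phi$ be a tautology, and let $I=\hW$. This observer is state-determined. It is
also finest, since $C_1$ alone produces every image string.

A plan that performs $(ay)^kb$ must accept every $y_p$ next. Those executions
all lie in $\Lang D$ exactly when $N$ divides $k+1$. So solutions within
$\Lang D$ exist, and each has an execution of length at least $2N$, whereas
$|V(W)|\,|V(D)|\,|V(I)|=4\cdot166\cdot4$.
\end{example}

\begin{example}[$\hW$ cannot replace the finest observer]\label{ex:hW}
The world has initial observation vertex $z$, goal $g$, and edges
\[
z\xrightarrow{y}u\xrightarrow{a}\bar u\xrightarrow{y}u,\qquad
z\xrightarrow{y'}v\xrightarrow{a'}\bar v\xrightarrow{y}u,\qquad
u\xrightarrow{b}g,\qquad v\xrightarrow{a}z .
\]
Let $\Phi=(\neg v\lor u)\land(\neg\bar v\lor\bar u)$. Consider the plan with
maximal executions $yayb$ and $y'a'yb$, divulged exactly, and let $h$ merge $y$
with $y'$ and $a$ with $a'$. A finest observer has the successive estimates
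\[
\{z\},\quad\{u,v\},\quad\{\bar u,\bar v\},\quad\{u\},\quad\{g\}.
\]
For $\hW$, Definition~\ref{def:est} gives the same list, except that the fourth
entry is $\{u,v\}$. So the plan is a solution for both observers, and $\hW$ is
not finest, contrary to Lemma~1 of~\cite{ZSO}.

Now take any solution $(P,h)$, for either observer. The estimate after $x$ lies
in $\reach{\hW}x$, contains the true state, and contains only states that $P$
visits. Since $y'$ is a joint execution, the first clause of $\Phi$ forces
$h(y)=h(y')$. A longest joint execution ending at $v$ must continue with $a'$,
because $ay'$ would return to $v$. So $\bar v$ is visited. The second clause then
forces $h(a)=h(a')$, and forces $\bar u$ to be visited too. Hence there are
joint executions $s$ and $s\,ay$ that both end at $u$.

Under these two identifications, any string that reaches $u$ in $\hW$ reaches
exactly $\{u,v\}$. So $s$ and $s\,ay$ have the same world state and the same
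$\hW$-estimate. If that pair were the state of $P$, then $P$ could repeat $ay$
without end. No solution, therefore, has such pairs as its states.
\end{example}

\section{Conclusion}

With the two corrections above, both structure theorems of~\cite{ZSO} follow
from copying a solution at its longest executions. When the divulged plan is
fixed, any longest executions will do. When the plan is divulged to a finest
observer, one takes a longest observed string for each estimate and copies every
execution behind it. Neither proof uses the form of $\Phi$, and neither changes
the disclosure policy, so both remain valid when only certain policies are
permitted.

\end{document}
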